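# The Price of Prompt Termination in Linear Contextual Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Polikar and Cohen (2025) bound both the regret and the number of steps of a learner for linear Contextual Stochastic Shortest Path (CSSP). We determine how far the two guarantees can be improved together. The *stretch* of an episode is its length divided by the hitting time of the optimal policy for its context. Among learners whose stretches have $p$-th power mean at most $L$, the minimax regret over $K$ episodes is

$$\widetilde\Theta\Big(\min\Big\{K,\sqrt{K\,(1+T_\star/L)^{\gamma}}\Big\}\Big),\qquad \gamma=p\Big(1-\big(1-\tfrac1p\big)^{|S|}\Big).$$

Here $S$ is the set of states, $T_\star$ bounds the optimal hitting times, $L$ exceeds a polylogarithmic threshold, and parameters other than $K,T_\star,L$ are fixed. Keeping episodes short on average therefore multiplies the regret by $\sqrt{T_\star}$, and keeping all of them short multiplies it by $T_\star^{|S|/2}$. In particular, the regret $\widetilde O(K^{2/3}T_\star)$ of Polikar and Cohen is compatible with polylogarithmic stretch exactly when $\gamma\le3$.

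## 1 Introduction

We study how long the episodes of a low-regret learner must be in linear CSSP. In each episode the learner sees a context, which mixes $d$ unknown shortest path problems, and must then reach a goal state at small cumulative loss.

The motivating application of Polikar and Cohen (2025) is personalized treatment, where an episode is one patient's course of care. Duration matters there as well as loss. Regret hardly penalizes a learner for keeping a patient in a mild therapy for years when a one-day therapy is as good.

For a single Stochastic Shortest Path (SSP) problem, regret alone is well understood. Let $B_\star$ bound the optimal loss and let $A$ be the action set. The minimax rate is $\widetilde\Theta(B_\star\sqrt{|S||A|K})$, with no polynomial dependence on $T_\star$ or on the smallest loss $\ell_{\min}$ (Rosenberg et al., 2020; Cohen et al., 2021; Tarbouriech et al., 2021). Di et al. (2023) remove this dependence for linear mixture SSPs.

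For linear CSSP, the algorithm LR-CSSP of Polikar and Cohen has leading regret term $\widetilde O(\sqrt{Kd^2|S|^3|A|B_\star^3/\ell_{\min}})$. For large $K$ it takes $\widetilde O(B_\star/\ell_{\min})$ steps per episode on average. For general losses, its regret scales as $K^{2/3}T_\star$ and its bound on the average episode length as $K^{1/3}$. These bounds on length stay large even when the optimal policy finishes in one step.

We ask what regret is possible if episode lengths must be comparable to those of the optimal policy. The answer depends on which moment of the stretch is controlled. For polylogarithmic $L$, and until it reaches $K$, the minimax regret is:

| Controlled quantity | Minimax regret, up to logarithms |
|---|---|
| Mean stretch | $\sqrt K\;T_\star^{1/2}$ |
| Second moment | $\sqrt K\;T_\star^{\,1-2^{-\lvert S\rvert}}$ |
| Third moment | $\sqrt K\;T_\star^{\,\frac32(1-(2/3)^{\lvert S\rvert})}$ |
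| Largest stretch | $\sqrt K\;T_\star^{\,\lvert S\rvert/2}$ |

Two consequences for LR-CSSP follow. The dependence on $\ell_{\min}$ can be removed from its regret bound or from its step bound, but not from both. And with $\log K$ states, every learner with regret $\widetilde O(K^{2/3}T_\star)$ needs episodes of stretch $\widetilde\Omega(K^{1/3})$.

The lower bound uses a route of $|S|$ slow stages whose quality is visible only in the last one. The main challenge is to show that no instance is harder. A learner must abandon most slow attempts early and still see enough of every state. We obtain the stopping probabilities from a nonlinear flow equation and analyze them by a cut argument.

Our bounds match in $K$, $T_\star$ and $L$. Their dependence on $d$, $|S|$ and $B_\star$ does not match, and we do not give a polynomial-time implementation. Both questions remain open.

### 1.1 Additional related work

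The closest trade-off we know is for bandits with cost subsidy, where Sinha et al. (2021) show that quality regret and cost regret cannot both be $o(K^{2/3})$. Our lower bound shares their device of an expensive option that may be slightly better. A bandit pull cannot be abandoned halfway, and that possibility is what produces $\gamma$. Chen et al. (2023) show that horizon-free SSP regret is impossible for general losses without prior knowledge. Our obstruction persists when $B_\star$, $T_\star$ and $\ell_{\min}>0$ are known.

Mixtures of base MDPs go back to Modi et al. (2018). We gain a factor $\sqrt d$ from the vertices of the simplex as in Modi and Tewari (2020). Our regression weights follow Zhou and Gu (2022), the concentration proof follows Dani et al. (2008), and the Hellinger change of measure is in the style of Foster et al. (2021).

Killing trajectories at random is the classical Russian roulette of Monte Carlo simulation. Li et al. (2021) compare the behavior of a Markov chain over different horizons, with factors exponential in $|S|$. Our exponent for $p=2$ also arises, from a similar recursion, in batched bandits (Perchet et al., 2016).

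## 2 Preliminaries

An SSP $M=(P,\ell)$ has finite state and action sets $S$ and $A$, a goal $g\notin S$, transition laws $P(\cdot\mid s,a)$ on $S\cup\{g\}$, and mean losses $\ell(s,a)\in[0,1]$. We write $PV$ for the expectation of $V$ at the next state. Value functions vanish at $g$.

**Proper policies.** A stationary deterministic policy is *proper* if it reaches $g$ almost surely from every state. Let $V_M(s)$ be the least expected total loss from $s$ among proper policies.

**Lemma 1** (Bertsekas and Tsitsiklis, 1991). *If $M$ has a proper policy, then some proper policy attains $V_M$ at all states. Moreover $V_M(s)\le\ell(s,a)+PV_M(s,a)$ for all $(s,a)$, with equality along any such policy.*

Their result covers positive losses. For nonnegative losses, add $\epsilon$ to every loss and let $\epsilon\to0$ along a sequence on which the optimal policy is constant.

The *hitting time* of a policy is its largest expected time to $g$ over all starting states. Let $\pi_M$ be an optimal proper policy of smallest hitting time, and let $T_M\ge1$ be that time.

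## 3 Problem Setup: Linear-Contextual SSP with Prompt Termination

An instance consists of $d$ unknown SSPs $(P_j,\ell_j)$ on $S$ and $A$. A context $c$ in the probability simplex defines the SSP

$$M(c)=\Big(\sum_jc_jP_j,\ \sum_jc_j\ell_j\Big).$$

Write $V_c=V_{M(c)}$ and $T_c=T_{M(c)}$.

**Interaction protocol.** In episode $k=1,\dots,K$, a possibly adaptive adversary reveals a context $c_k$ and an initial state $s^k_{\rm init}$. The learner acts in $M(c_k)$ until it reaches $g$, which takes $I_k$ steps. After each step it observes the next state and a loss in $[0,1]$ with the prescribed conditional mean.

**Assumption 1.** Every $M(c)$ has a proper policy, $V_c\le B_\star$ and $T_c\le T_\star$. The learner knows $K$, $B_\star\ge1$ and $T_\star$.

If all mean losses are at least $\ell_{\min}$, one may take $T_\star=B_\star/\ell_{\min}$.

**Learning formulation.** The regret $R_K$ is the total loss minus $\sum_kV_{c_k}(s^k_{\rm init})$. For $p\in[1,\infty]$ we measure episode lengths by

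$$\Sigma_p=\Big(\frac1K\sum_{k=1}^K\big(I_k/T_{c_k}\big)^p\Big)^{1/p},$$

read as a maximum when $p=\infty$.

**Definition 1.** A learner is *$(p,L)$-prompt* if $\Pr(\Sigma_p\le L)\ge15/16$ for every instance and adversary.

Throughout,

$$\rho=1-1/p,\qquad \gamma=1+\rho+\dots+\rho^{|S|-1}.$$

The notation $\widetilde O$ hides polynomials in $\log(d|S||A|KT_\star)$ and, for finite $p$, in $p$.

## 4 Algorithm and Main Results

**Theorem 4.1** (Lower bound). *Let $p\in[1,\infty]$, $L\ge1$, $|A|\ge2$, $K\ge d$ and $T_\star\ge512|S|L$. For every $(p,L)$-prompt learner there are an instance and a fixed context sequence on which*

$$\mathbb E R_K\ \ge\ \underline R:=\frac1{750}\min\Bigg\{K,\ \sqrt{d(|A|-1)K\Big(\frac{T_\star}{32|S|L}\Big)^{\gamma}}\Bigg\},$$

*and $R_K\ge\underline R/2-12\sqrt K$ with probability at least $1/64$. This remains true if the problem is restricted to instances with $B_\star=1$ and known deterministic losses of at least $1/(2T_\star)$.*

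For smaller $T_\star$, the usual bandit bound $\Omega(\sqrt K)$ applies (Auer et al., 2002). The matching algorithm rests on the following lemma, proved in Appendix A.1.

**Lemma 2** (Stopping rule). *Let $1\le p<\infty$ and $\lambda\ge1$. Fix an SSP, an initial state, and a policy of hitting time at most $T_\star$. Let $s_1,\dots,s_I$ be its trajectory before $g$. There is a randomized rule for abandoning the policy such that the number $\tau\le I$ of steps taken satisfies:*

*(a) $(\mathbb E\tau^p)^{1/p}\le2p|S|\lambda$.*

*(b) For every $\omega:S\to[0,\infty)$,*

$$\mathbb E\min\Big\{1,\sum_{t\le I}\omega(s_t)\Big\}\le\kappa\;\mathbb E\min\Big\{1,\sum_{t\le\tau}\omega(s_t)\Big\},\qquad\kappa=2|S|\max\Big\{1,\frac{2|S|T_\star}\lambda\Big\}^{\gamma}.$$

**Parameters.** For an integer $N\ge3$ put

$$\iota=\lceil(p+2)\log(3pN)\rceil,\quad\Lambda=2d\log N,\quad\beta^2=40\iota\Lambda,\quad\Gamma=6\beta^2\Lambda|S|^2|A|.$$

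Fix the smallest $N$ with $N>(K+\Gamma)(4p|S|^2K+1000\iota)T_\star$. It is polynomial in the parameters, so $\Gamma=\widetilde O(d^2|S|^2|A|)$. Set

$$\lambda=\min\Big\{\frac L{250p|S|},\,2|S|T_\star\Big\},\qquad H=2p|S|\lambda\,(K/\Gamma)^{1/p}.$$

**Confidence sets.** Episodes are divided into intervals. We keep one regression for each triple $(s,a,o)$ with $o\in S\cup\{g,\text{loss}\}$. At a visit to $(s,a)$, its response $y$ is the indicator that the next state is $o$, or the observed loss if $o=\text{loss}$. The mean of $y$ is $\langle c,\theta\rangle$ for an unknown $\theta\in[0,1]^d$.

At the start of an interval with context $c$, compute for each triple

$$Z=\mathrm{Id}+\sum_i\frac{c_ic_i^\top}{v_i},\quad\hat\theta=Z^{-1}\sum_i\frac{c_iy_i}{v_i},\quad w=\beta\|c\|_{Z^{-1}},\quad v=\max\{\langle c,\hat\theta\rangle,0\}+w.$$

The sums run over stored visits to $(s,a)$, and $v_i$ is the value of $v$ in the interval containing visit $i$.

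Let $\mathcal M$ be the set of SSPs $M$ that have a proper policy, satisfy $V_M\le B_\star$ and $T_M\le T_\star$, and have each transition probability and mean loss in the corresponding range $[v-2w,v]$. The *width* of a pair is

$$\omega(s,a)=\min\Big\{1,\ \sum_o w_{s,a,o}^2/v_{s,a,o}\Big\}.$$

> **Algorithm 1: Try-and-Exit.** While episodes remain, play an interval from the current state $s_1$.
>
> 1. Compute $\mathcal M$ and $\omega$, which stay fixed during the interval. If $\mathcal M$ is empty, restart.
> 2. Choose $M_1,M_0\in\mathcal M$ with $V_{M_1}(s_1)\le\inf_{\mathcal M}V_M(s_1)+1/K$ and $T_{M_0}\le2\inf_{\mathcal M}T_M$.
> 3. **Trial** (first interval of an episode only). Follow $\pi_{M_1}$ for at most $\lfloor H\rfloor$ steps, abandoning it by the rule of Lemma 2 computed in $M_1$.
> 4. **Exit.** Follow $\pi_{M_0}$. If the interval has not ended after $\lfloor1000\iota T_{M_0}\rfloor$ such steps, restart.
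>
> In either phase, the interval ends once $g$ is reached or the sum $W$ of $\omega$ over its steps is at least $1$. To *restart* is to erase all data and begin a new interval at the current state.

Note that $W\le2$ in every interval.

**Theorem 4.2** (Upper bound). *Let $1\le p<\infty$ and $L\ge L_0:=250p|S|+4002\iota(1+\Gamma K^{-1/p})$. Algorithm 1 satisfies $(\mathbb E\Sigma_p^p)^{1/p}\le L$ and*

$$\mathbb ER_K=\widetilde O\Bigg(B_\star\min\Bigg\{K,\sqrt{d^2|S|^3|A|K\max\Big\{1,\frac{500p|S|^2T_\star}L\Big\}^{\gamma}}\Bigg\}+B_\star d^2|S|^2|A|\Bigg).$$

By Markov's inequality, the algorithm is $(p,16L)$-prompt. To control the largest stretch, run it with $p=\log(K/\delta)$ for some $\delta\le1/16$. Since $\Sigma_\infty\le K^{1/p}\Sigma_p$, we then have $\Sigma_\infty\le eL$ with probability $1-\delta$, while $\gamma\le|S|$. Together with Theorem 4.1, this gives the rate in the abstract for every $p\in[1,\infty]$.

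**Corollary 4.2.1.** *Fix $d$, $|S|$, $|A|\ge2$, $B_\star$ and $p$.*

*(a) Suppose losses are at least $\ell_{\min}$ and $L\ge16L_0$. The minimax regret of $(1,L)$-prompt learners is $\widetilde\Theta\big(\min\{K,\sqrt{K+K/(L\ell_{\min})}\}\big)$.*

*(b) The least $L$ for which $(p,L)$-prompt learners can attain regret $\widetilde O(K^{2/3}T_\star)$ for every $T_\star\le K$ is $\widetilde\Theta(\max\{1,K^{1/3-1/\gamma}\})$.*

*Proof.* For (a), take $T_\star=1/(2\ell_{\min})$ in the lower bound and $T_\star=B_\star/\ell_{\min}$ in the upper bound.

For (b), take $T_\star=512|S|LK^{1/\gamma}$. Either $T_\star>K$, or Theorem 4.1 gives regret $K/750$ and hence $K^{2/3}T_\star=\widetilde\Omega(K)$. In both cases $L=\widetilde\Omega(K^{1/3-1/\gamma}/|S|)$.

Conversely, let $\gamma'=\max\{\gamma,3\}$. For all $x>0$ we have $\min\{K,\sqrt{Kx^{\gamma'}}\}\le K^{1-1/\gamma'}x$. Apply Theorem 4.2 with $L=L_0K^{1/3-1/\gamma'}$. ∎

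Taking $p=\infty$ and $|S|=\lceil\log K\rceil$ in this lower bound gives the stretch $\widetilde\Omega(K^{1/3})$ mentioned in the introduction.

**Prior knowledge of $T_\star$.** Without contexts, knowing the optimal hitting time exactly removes the trade-off. Run Algorithm 1 with $\lambda=2|S|T_\star$, so that $\kappa=2|S|$. Dividing the trial lengths in Section 4.2 by $T_c=T_\star$ then bounds the stretch by $248p|S|^2+L_0$.

With contexts, this knowledge does not help. Add to the construction below one more base SSP, namely variant 0 with all quitting losses equal to 1. Then $\max_cT_c=T_\star$ exactly, and the proof is unchanged.

**Computational complexity.** The regressions are ordinary weighted least squares. Step 2 is a nonconvex semialgebraic problem. Its solutions can be chosen measurably, but we make no claim about running time.

### 4.1 Lower bound analysis

We now prove Theorem 4.1. Put

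$$n=|S|,\quad\eta=\frac n{T_\star},\quad m=\lfloor K/d\rfloor,\quad\nu=(32\eta L)^\gamma\le\frac1{16},\quad\Delta=\frac1{46}\min\Big\{1,\sqrt{\frac{|A|-1}{m\nu}}\Big\}.$$

**The instances.** The states are $1,\dots,n$. Episodes start at $1$, and $n+1$ denotes $g$. Let $b_n=1/2$, let $b_i=1/(2n)$ for $i<n$, and let $x_i=\sum_{j\ge i}b_j$. At state $i$:

- Action 0, *quit*, moves to $g$ with loss $x_i-\Delta/i$.
- Every other action is *slow*. It has loss $\eta b_i$, advances to $i+1$ with probability $\eta$, and otherwise stays.

This defines *variant 0*. In *variant* $a\in\{1,\dots,|A|-1\}$, action $a$ at state $n$ instead advances with probability $\eta'=\eta/(1-4\Delta)$.

Call $\ell+PV-V$ the *gap* of an action. In variant 0 the optimal value is $V(i)=x_i-\Delta/i$, and every slow action has positive gap. Quitting is thus the unique optimal policy, with hitting time 1. In variant $a\ge1$ the optimal value is $V(i)=x_i-2\Delta$, and quitting has gap at least $\Delta$.

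In any mixture of variants, every policy has hitting time at most $n/\eta=T_\star$, and optimal values are at most 1. All losses are at least $1/(2T_\star)$.

Draw the variants $a_1,\dots,a_d$ of the base SSPs independently. Each is 0 with probability $1/2$ and is otherwise uniform on the remaining variants. The adversary presents $d$ blocks of $m$ episodes, using the $j$-th vertex of the simplex in block $j$. Leftover episodes use the first vertex.

**Most blocks of variant 0 are short.** Call a block *short* if the $p$-th power mean of its episode lengths is at most $32L$. Since $K\le2dm$, the event $\Sigma_p\le L$ implies that at most $d/16$ blocks of variant 0 are not short.

Pick $j$ uniformly, and let $\Pr_a$ denote probability conditional on $a_j=a$. Then $\Pr(a_j=0,\text{ block }j\text{ not short})\le1/8$, so block $j$ is short with $\Pr_0$-probability at least $3/4$.

Cut the transcript at the end of block $j$, or just before the first step that would prevent the block from being short. All counts below refer to block $j$ of this cut transcript.

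**Few episodes finish the slow route.** For $i\le n$, let $f_i$ be the fraction of the $m$ episodes that visit state $i$. Let $f_{n+1}$ be the fraction that reach $g$ by a slow action.

By Hölder's inequality, at most $32Lmf_i^\rho$ steps are taken at state $i$. Under $\Pr_0$ each slow step advances with probability $\eta$. Jensen's inequality therefore gives

$$\mathbb E_0f_{i+1}\le32\eta L\,(\mathbb E_0f_i)^\rho,\qquad\text{hence}\qquad\mathbb E_0f_{n+1}\le(32\eta L)^{1+\rho+\dots+\rho^{n-1}}=\nu.\tag{1}$$

Let $\mathcal E$ be the event that block $j$ is short and at least half of its episodes end by quitting. It is determined by the cut transcript, and $\Pr_0(\mathcal E)\ge3/4-2\nu\ge5/8$.

**The better action goes unnoticed.** Let $n_a$ count the plays of action $a$ at state $n$. By (1),

$$\eta\sum_{a\ge1}\mathbb E_0n_a=m\,\mathbb E_0f_{n+1}\le m\nu.$$

The Bernoulli divergence satisfies $\mathrm{kl}(\eta,\eta')\le(\eta'-\eta)^2/(\eta'(1-\eta'))\le64\Delta^2\eta$. By the chain rule, the laws of the cut transcript satisfy

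$$\frac1{|A|-1}\sum_{a\ge1}\mathrm{KL}({\Pr}_0\,\|\,{\Pr}_a)\le\frac{64\Delta^2m\nu}{|A|-1}\le\frac1{32}.$$

Pinsker's inequality shows that the average of $\Pr_a(\mathcal E)$ over $a\ge1$ is at least $1/2$.

**Conclusion.** Let $X$ count the episodes, over all blocks of nonzero variant, that end by quitting. We have shown that $\mathbb EX\ge dm/8\ge K/16$. Fix an instance for which this holds.

The regret is the sum of the gaps of the actions played, plus the martingale $Y=\sum_t\big(V(s_{t+1})-PV(s_t,a_t)\big)$. Hence $R_K\ge\Delta X+Y$. Episodes have finite expected length, so $\mathbb EY=0$ and $\mathbb ER_K\ge\Delta K/16\ge\underline R$.

Quitting contributes no variance to $Y$. A slow step at $i$ contributes at most its advance probability times $(V(i)-V(i+1))^2$. An episode advances from each state at most once, and $\sum_i(V(i)-V(i+1))^2\le2$. Thus $\mathbb EY^2\le2K$, and $\Pr(Y<-12\sqrt K)\le1/64$.

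Finally, $X\le K$ implies $\Pr(X\ge K/32)\ge1/32$. These two probability bounds give the second claim. ∎

### 4.2 Regret and termination analysis

We prove Theorem 4.2 from Lemmas 3–6, whose proofs are in Appendix A. A *run* is a maximal period without a restart.

**Lemma 3.** *Every run has fewer than $N$ steps. The sum of $W$ over its intervals is at most $\Gamma$.*

The next two lemmas move between models in $\mathcal M$ at a cost that does not depend on the number of steps. For $b\ge1$ and $\alpha\in(0,1]$, define $F_\pm(x)=x\pm\alpha x^2/(4b)$ on $[0,b]$.

**Lemma 4.** *Let $(P,\ell)$ and $(P',\ell')$ be the parameters of two models in $\mathcal M$ at a pair of width $\omega$. Let $V:S\cup\{g\}\to[0,b]$ and $x\in[0,b]$.*

*(i) If $\ell'+P'V\le x$, then $(1-\alpha)\ell+PF_-(V)\le F_-(x)+44b\omega/\alpha$.*

*(ii) If $\ell'+P'V\ge x$, then $(1+2\alpha)\ell+PF_+(V)\ge F_+(x)-44b\omega/\alpha$.*

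*Both statements also hold with $\ell=\ell'=0$ and with $\ell=\ell'=1$.*

**Lemma 5.** *Let $M,M'\in\mathcal M$. Run any strategy that stops within a bounded number of steps. Let $W$ be its total width, and let $f\in[0,1]$ be a function of its states and actions. Then*

$$\mathbb E_Mf\le2\mathbb E_{M'}f+60\,\mathbb E_MW,\qquad\mathbb E_{M'}f\le2\mathbb E_Mf+60\,\mathbb E_MW.$$

**High probability event.** An interval is *valid* if the true model belongs to $\mathcal M$. A run is *good* if all its intervals are valid and it does not end in a restart.

**Lemma 6.** *Given the past, each run is good with probability at least $1-(3pN)^{-p}$.*

Let $\Omega$ be the event that the first run is good. Given the first run, the number of further runs is dominated by a geometric variable of mean 2. Its $L^p$ norm is at most $2p$, by (5) below. Lemma 3 then gives

$$\mathbb E\Big[\mathbf 1_{\Omega^c}\Big(\sum_kI_k\Big)^p\Big]\le1.\tag{2}$$

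Call an interval *sound* if it belongs to the first run and it and all its predecessors are valid. Soundness is determined when the interval starts, and on $\Omega$ every interval is sound. By Lemma 3, at most $\Gamma$ sound intervals have no trial.

Below, $\mathbb E'$ denotes expectation given the history at the start of a sound interval. We abbreviate $V_i=V_{M_i}$.

**Episode lengths.** Let $\tau_k$ be the length of the trial in episode $k$ if its interval is sound, and zero otherwise. Lemma 5 with $f=(\tau_k/H)^p$, together with Lemma 2(a), gives

$$\mathbb E'\tau_k^p\le2(2p|S|\lambda)^p+60H^p\,\mathbb E'W.$$

Summing and using Lemma 3, we get $\sum_k\mathbb E\tau_k^p\le62K(2p|S|\lambda)^p$.

In a valid interval $T_{M_0}\le2T_c$, so the exit lasts at most $2000\iota T_c$ steps. Let $m_k$ be the number of intervals in episode $k$. On $\Omega$,

$$I_k/T_{c_k}\le\tau_k+2000\iota\,m_k,\qquad\sum_k(m_k-1)\le\Gamma.$$

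Minkowski's inequality and (2) now give

$$(\mathbb E\Sigma_p^p)^{1/p}\le124p|S|\lambda+2000\iota(1+\Gamma K^{-1/p})+1\le L.$$

**Regret.** The main step is to bound the cost of abandoning a trial.

**Lemma 7.** *Let $\bar s$ be the state where the trial of a sound interval ends. For every $\alpha\in(0,1]$,*

$$\mathbb E'\big(V_0(\bar s)-V_1(\bar s)\big)_+\le2\alpha B_\star+O\Big(\frac{B_\star\kappa}\alpha\Big(\mathbb E'W+\frac\Gamma K\Big)\Big).$$

*Proof.* Let $U(s)$ be the expectation of $\min\{1,\sum_t\omega(s_t,a_t)\}$ when $\pi_{M_1}$ is followed in $M_1$ from $s$ all the way to $g$.

By Lemma 1, $V_0$ satisfies the hypothesis of Lemma 4(ii) at every pair, with $M_0$ as the primed model. Sum the conclusion along $\pi_{M_1}$ in $M_1$, stopping at $g$ or when the total width reaches 1. The expected total width is at most $2U(s)$, and the probability of stopping before $g$ is at most $U(s)$. Therefore

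$$V_0(s)\le(1+2\alpha)V_1(s)+\tfrac54B_\star U(s)+\frac{88B_\star}\alpha U(s)\le V_1(s)+2\alpha B_\star+\frac{90B_\star}\alpha U(s).\tag{3}$$

Along $\pi_{M_1}$ in $M_1$, the process $U(s_t)$ is a supermartingale. Lemma 5 with $f=U(\bar s)$ thus gives

$$\mathbb E'U(\bar s)\le2U(s_1)+60\,\mathbb E'W.$$

Let $W^{\rm tr}\le W$ be the total width of the trial, and let $\tau$ be as in Lemma 2. By both parts of that lemma, Markov's inequality and Lemma 5,

$$U(s_1)\le\kappa\Big(\mathbb E_{M_1}\min\{1,W^{\rm tr}\}+{\Pr}_{M_1}(\tau>H)\Big)\le\kappa\Big(62\,\mathbb E'W+\frac\Gamma K\Big).$$

Substitute these two bounds into (3). ∎

Let $C$ be the loss of a sound interval, and set $\bar s=s_1$ if it has no trial. Apply Lemma 4(i) with the true model unprimed, using $V_1$ during the trial and $V_0$ during the exit. Telescoping gives

$$(1-\alpha)\mathbb E'C\le V_1(s_1)+\mathbb E'\big(V_0(\bar s)-V_1(\bar s)\big)_++\frac{44B_\star}\alpha\mathbb E'W.\tag{4}$$

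With $\alpha=1/2$, this shows $\mathbb E'C\le356B_\star$. Together with (2), it follows that $\mathbb ER_K=O(B_\star(K+\Gamma))$.

For a sound interval with a trial, we also have $V_1(s_1)\le V_c(s_1)+1/K$. For $\alpha\le1/2$, inequality (4) and Lemma 7 yield

$$\mathbb E'C-V_c(s_1)\le O\Big(\alpha B_\star+\frac{B_\star\kappa}\alpha\Big(\mathbb E'W+\frac\Gamma K\Big)\Big).$$

Sum this over the at most $K$ such intervals, using Lemma 3. The other sound intervals contribute at most $356B_\star\Gamma$, and unsound intervals contribute at most 1 by (2). Hence

$$\mathbb ER_K=O(\alpha B_\star K+B_\star\kappa\Gamma/\alpha).$$

If $\kappa\Gamma\le K/4$, take $\alpha=\sqrt{\kappa\Gamma/K}$. Otherwise use the bound $O(B_\star(K+\Gamma))$. In both cases

$$\mathbb ER_K=O\big(B_\star\min\{K,\sqrt{\kappa\Gamma K}\}+B_\star\Gamma\big),$$

which is Theorem 4.2. ∎

## References

- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
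- D. Bertsekas and J. Tsitsiklis. An analysis of stochastic shortest path problems. *Math. Oper. Res.*, 1991.
- L. Chen, A. Tirinzoni, M. Pirotta and A. Lazaric. Reaching goals is hard: Settling the sample complexity of the stochastic shortest path. *ALT*, 2023.
- A. Cohen, Y. Efroni, Y. Mansour and A. Rosenberg. Minimax regret for stochastic shortest path. *NeurIPS*, 2021.
- V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- Q. Di, J. He, D. Zhou and Q. Gu. Nearly minimax optimal regret for learning linear mixture stochastic shortest path. *ICML*, 2023.
- D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv, 2021.
- Y. Li, R. Wang and L. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. *FOCS*, 2021.
- A. Modi, N. Jiang, S. Singh and A. Tewari. Markov decision processes with continuous side information. *ALT*, 2018.
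- A. Modi and A. Tewari. No-regret exploration in contextual reinforcement learning. *UAI*, 2020.
- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg. Batched bandit problems. *Ann. Statist.*, 2016.
- D. Polikar and A. Cohen. Regret guarantees for linear contextual stochastic shortest path. arXiv, November 2025.
- A. Rosenberg, A. Cohen, Y. Mansour and H. Kaplan. Near-optimal regret bounds for stochastic shortest path. *ICML*, 2020.
- D. Sinha, K. A. Sankararaman, A. Kazerouni and V. Avadhanula. Multi-armed bandits with cost subsidy. *AISTATS*, 2021.
- J. Tarbouriech, R. Zhou, S. Du, M. Pirotta, M. Valko and A. Lazaric. Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret. *NeurIPS*, 2021.
- D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.

## Appendix A: Proofs

We use one fact about a geometric variable $X$ on $\{1,2,\dots\}$. A sum of $X$ independent unit exponentials is exponential with mean $\mathbb EX$, and a unit exponential has $p$-th moment at most $p^p$. Conditional Jensen therefore gives

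$$\mathbb EX^p\le(p\,\mathbb EX)^p.\tag{5}$$

### A.1 Proof of Lemma 2

For $p=1$, follow the policy to the end with probability $\min\{1,\lambda/T_\star\}$, and otherwise abandon it at once. Both claims are immediate.

Now let $p>1$ and $q=1/\rho$. Discard unreachable states, leaving $n\le|S|$ states. Let $Q$ be the substochastic transition matrix of the policy, and let $e$ be the indicator row vector of the initial state. The vector $G$ of expected visit counts satisfies $G=e+GQ$ and $0<G\le T_\star$.

**The rule.** Consider the coordinatewise equation

$$u+(u/\lambda)^q=e+uQ.\tag{6}$$

The map $\psi(x)=x+(x/\lambda)^q$ is an increasing bijection of $[0,\infty)$, and $\psi^{-1}(x)\le x$. Iterating $u\mapsto\psi^{-1}(e+uQ)$ from zero gives a nondecreasing sequence bounded by $G$. Its limit $u\le G$ solves (6), and it is positive because all states are reachable.

At each visit to a state $y$, abandon before acting with probability

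$$k_y=\frac{(u(y)/\lambda)^q}{\psi(u(y))}.$$

Let $n_y$ be the number of steps taken from $y$. The vector of expectations $\mathbb En_y$ is the unique solution of the linear system $u'(y)=(1-k_y)(e+u'Q)(y)$. By (6), $u$ solves this system, so $\mathbb En_y=u(y)$.

The overall probability of abandoning at $y$ is $(u(y)/\lambda)^q$. In particular, $u(y)\le\lambda$.

**Part (a).** By the Markov property, $\Pr(n_y\ge j)=u(y)(1-\zeta)\zeta^{j-1}$ for $j\ge1$. Here $\zeta\le1-k_y$ is the probability that a step from $y$ is eventually followed by another step from $y$.

Since $u(y)\le\lambda$ and $\lambda\ge1$,

$$1/k_y=1+\lambda^qu(y)^{1-q}\le2\lambda^qu(y)^{1-q}.$$

Using (5) and $(q-1)(p-1)=1$, we obtain

$$\mathbb En_y^p\le p^pu(y)(1-\zeta)^{1-p}\le p^pu(y)k_y^{1-p}\le(2p\lambda)^p.$$

Minkowski's inequality applied to $\tau=\sum_yn_y$ proves (a).

**Every state keeps a share of its visits.** Order the states $y_1,\dots,y_n$ so that the ratios $r_i=u(y_i)/G(y_i)$ are nonincreasing, and set $r_0=1$. Fix $i\ge1$ and let $Y=\{y_i,\dots,y_n\}$. Without abandonment, the expected number of entries into $Y$ equals the expected number of exits:

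$$\Phi:=e(Y)+\sum_{x\notin Y}G(x)Q(x,Y)=\sum_{y\in Y}G(y)\big(1-Q(y,Y)\big)>0.$$

Each entry is followed by at most $T_\star$ steps in expectation, so $\sum_{y\in Y}G(y)\le T_\star\Phi$. Since $G\le T_\star$, it follows that $\sum_{y\in Y}G(y)^q\le T_\star^q\Phi$.

Summing (6) over $Y$ gives

$$e(Y)+\sum_{x\notin Y}u(x)Q(x,Y)=\sum_{y\in Y}u(y)\big(1-Q(y,Y)\big)+\sum_{y\in Y}\big(u(y)/\lambda\big)^q.$$

The left side is at least $r_{i-1}\Phi$. The right side is at most $r_i\Phi+(r_iT_\star/\lambda)^q\Phi$. Hence

$$r_{i-1}\le r_i+(r_iT_\star/\lambda)^q.$$

Let $\chi=\max\{1,2|S|T_\star/\lambda\}$. Adding these inequalities for the indices $i,\dots,n$ and using monotonicity yields

$$r_{i-1}\le r_n+\tfrac12(\chi r_i)^q.\tag{7}$$

Set $z_0=1$ and $z_i=\chi^{-(1+\rho+\dots+\rho^{i-1})}$. This sequence is nonincreasing and satisfies $(\chi z_i)^q=z_{i-1}$. If $r_n<z_n/2$, backward induction with (7) gives $r_i<z_i$ for every $i$, contradicting $r_0=z_0$. Therefore

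$$u(y)\ge\tfrac12\chi^{-\gamma}G(y)\quad\text{for all }y.\tag{8}$$

**Part (b).** Fix $y$ and let $\phi(x)=\min\{1,\omega(y)x\}$. The law of $n_y$ gives

$$\mathbb E\phi(n_y)=u(y)\,\mathbb E\big[\phi(X)-\phi(X-1)\big],$$

where $X$ is geometric with success probability $1-\zeta$. The number $n'_y$ of visits without abandonment obeys the same formula, with $G(y)$ in place of $u(y)$ and some $\zeta'\ge\zeta$ in place of $\zeta$.

The increments of $\phi$ are nonincreasing, so (8) implies $\mathbb E\phi(n'_y)\le2\chi^\gamma\,\mathbb E\phi(n_y)$. Consequently

$$\mathbb E\min\Big\{1,\sum_y\omega(y)n'_y\Big\}\le2\chi^\gamma\sum_y\mathbb E\min\{1,\omega(y)n_y\}\le2|S|\chi^\gamma\,\mathbb E\min\Big\{1,\sum_y\omega(y)n_y\Big\}.\qquad∎$$

### A.2 Proof of Lemma 3

Consider the first $N$ steps of a run, or the whole run if it is shorter. For each triple, $v\ge w\ge\|c\|_2/\sqrt{\|Z\|}$, so $\|c\|_2^2/v\le\sqrt{\|Z\|}$. Each step therefore raises $\sqrt{\|Z\|}$ by at most $1/2$. Throughout these steps, $\|Z\|\le N^2$ and

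$$\log\det Z\le\Lambda.\tag{9}$$

An interval with $n(s,a)$ visits to $(s,a)$ multiplies $\det Z$ by $1+n(s,a)w^2/(\beta^2v)$. The product of these factors over all triples is at least $1+W/\beta^2\ge\exp(W/(2\beta^2))$. There are at most $3|S|^2|A|$ triples, so (9) gives $\sum W\le\Gamma$.

The steps under consideration thus meet at most $K+\Gamma$ intervals. Each has at most $H+1000\iota T_\star$ steps, and $H\le4p|S|^2KT_\star$. By the choice of $N$, they number fewer than $N$, so they form the whole run. ∎

### A.3 Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* The square roots of two nonnegative numbers in $[v-2w,v]$ differ by at most $2w/\sqrt v$. Put $D=\sqrt P-\sqrt{P'}$, $h=\|D\|_2^2$ and $h_\ell=(\sqrt\ell-\sqrt{\ell'})^2$. Since also $h+h_\ell\le3$, we have $h+h_\ell\le4\omega$.

Let $\mu=P'V$ and $\sigma^2=P(V-\mu)^2$. The identity $P-P'=2\sqrt P\,D-D^2$ gives $|P(V-\mu)|\le2\sigma\sqrt h+bh$. Moreover,

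$$PF_\pm(V)=F_\pm(\mu)+F'_\pm(\mu)\,P(V-\mu)\pm\frac{\alpha\sigma^2}{4b}.$$

Using $0\le F'_\pm\le3/2$ and $3\sigma\sqrt h\le\alpha\sigma^2/(4b)+9bh/\alpha$, we get

$$PF_-(V)\le F_-(\mu)+\frac{11bh}\alpha,\qquad PF_+(V)\ge F_+(\mu)-\frac{11bh}\alpha.\tag{10}$$

For the losses, Young's inequality gives $\ell\le(1+\alpha/2)\ell'+3h_\ell/\alpha$, and the same with $\ell$ and $\ell'$ exchanged.

In case (i), $F_-'\ge1-\alpha/2$, so

$$F_-(\mu)\le F_-(x)-(1-\alpha/2)\ell'\le F_-(x)-(1-\alpha)\ell+3h_\ell/\alpha.$$

In case (ii), $0\le F'_+\le1+\alpha/2$, so

$$F_+(\mu)\ge F_+(x)-(1+\alpha/2)\ell'\ge F_+(x)-(1+2\alpha)\ell-5h_\ell/\alpha.$$

Combine these with (10). When the two losses equal the same constant, the argument applies with $h_\ell=0$. ∎

*Proof of Lemma 5.* Condition on the strategy's internal randomness. To each partial trajectory assign the expectation of $f$ when that trajectory is continued in $M'$. These values satisfy both hypotheses of Lemma 4 with zero losses and $b=\alpha=1$. Summing along a trajectory of $M$ gives

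$$\tfrac34\mathbb E_Mf\le\mathbb E_{M'}f+44\,\mathbb E_MW,\qquad\mathbb E_{M'}f\le\tfrac54\mathbb E_Mf+44\,\mathbb E_MW.$$

Average over the internal randomness. ∎

### A.4 Proof of Lemma 6

**Validity.** Fix a triple and index its samples within the run by $t$. Put

$$x_t=\frac{c_t}{\sqrt{v_t}},\quad\varepsilon_t=\frac{y_t-\langle c_t,\theta\rangle}{\sqrt{v_t}},\quad Z_t=\mathrm{Id}+\sum_{i\le t}x_ix_i^\top,\quad\xi_t=-\theta+\sum_{i\le t}x_i\varepsilon_i.$$

Let $z_t=\|x_t\|^2_{Z_t^{-1}}$ and $E_t=\|\xi_t\|^2_{Z_t^{-1}}=\|\hat\theta_t-\theta\|^2_{Z_t}$. Since $z_t=1-\det Z_{t-1}/\det Z_t$, inequality (9) gives $\sum_tz_t\le\Lambda$. Also $E_0\le d$, and

$$E_t-E_{t-1}\le D_t:=2\varepsilon_tx_t^\top Z_t^{-1}\xi_{t-1}+\varepsilon_t^2z_t.$$

Suppose $E_i\le\beta^2$ for all $i<t$. Then the true mean of $y_t$ lies in its range $[v_t-2w_t,v_t]$. A variable in $[0,1]$ has variance at most its mean, so $\varepsilon_t$ has conditional variance at most 1. Furthermore $|\varepsilon_t|\sqrt{z_t}\le w_t/(\beta v_t)\le1/\beta$.

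It follows that $|D_t|\le3\beta|\varepsilon_t|\sqrt{z_t}\le3$. The conditional mean of $D_t$ is at most $z_t$, and its conditional second moment is at most $9\beta^2z_t$.

Let $a=1/(18\Lambda)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the process

$$\exp\Big(\sum_{i\le t}\big(aD_i-(a+9a^2\beta^2)z_i\big)\Big),$$

stopped when $E_t$ first exceeds $\beta^2$, is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\iota}$,

$$E_t\le d+\Lambda+\beta^2/2+18\Lambda\iota\le\beta^2$$

up to and including that stopping time. On this event the stopping time never occurs. A union bound over triples shows that all intervals of the run are valid, except with probability $3|S|^2|A|e^{-\iota}$.

**Timeouts.** In a valid interval, let $V(s)$ be the expected time that $\pi_{M_0}$ needs from $s$ in $M_0$. Apply Lemma 4(i) with unit losses, $b=T_{M_0}$ and $\alpha=1/2$. From any point of the exit phase, the expected number of remaining steps is at most

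$$2\big(T_{M_0}+88T_{M_0}\cdot2\big)=354\,T_{M_0}.$$

By Markov's inequality, the phase outlasts each further block of $\lceil963T_{M_0}\rceil$ steps with conditional probability at most $1/e$. It therefore times out with probability at most $e^{-\iota}$.

A run has at most $K+\Gamma$ intervals. It fails to be good with probability at most

$$(3|S|^2|A|+K+\Gamma)e^{-\iota}\le2Ne^{-\iota}\le(3pN)^{-p}.\qquad∎$$
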